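# Leave-One-Out Calibration of Penalized Generalized Empirical Likelihood with Bounded Features: Application to MaxEnt Tagging

Claude

*Autonomous unpublished manuscript*

**Abstract** We study ridge-penalized generalized empirical likelihood (GEL) and Maximum Entropy (MaxEnt) classifiers for i.i.d. data, with penalties so weak that one observation can move its own fitted value by a constant. For MaxEnt we prove a central limit theorem for the leave-one-out estimate of the risk, with a consistent variance estimator, uniformly over all distributions and all dimensions. It requires only bounded features, a fixed number of tags, a penalty at least of order $1/n$, and a loss that is a smooth function of the probability of the true tag. For GEL we show that centering by the effective dimension can fail. We replace it by a leave-one-out statistic, which is asymptotically standard normal in proportional dimension under smoothness, boundedness, spectral and uniform integrability conditions. The result covers the Kullback, Hellinger and entropy divergences with sparse, rare and arbitrarily dependent binary features.

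## 1 Introduction

### 1.1 Some references on calibration in high dimension

The $\chi^2$ calibration of empirical likelihood (Owen (2001) [15]) persists when the number $d$ of constraints grows slowly with the sample size $n$; see Hjort et al. (2009) [9] and [19]. For larger $d$, Lahiri and Mukhopadhyay (2012) [11] treat a penalized version under conditions on the dependence between coordinates. Li et al. (2020) [13] treat the regularized Hotelling statistic for linear images of independent coordinates.

Issouani, Bertail, Dumont and Zetlaoui (2025) [10] penalize the dual problem in order to handle textual features, which are sparse, skewed and dependent. Their work raises the question of whether a normal calibration exists without a model for the features. We show in Section 2.1 that the centering they propose can fail, and we give a replacement in Section 2.3.

### 1.2 The precision of a tagger

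The same question arises when a MaxEnt tagger (Ratnaparkhi (1996) [17]) is assessed by leave-one-out cross-validation. Bayle et al. (2020) [4] and Austern and Zhou (2025) [1] prove normal limits under stability conditions which make the dependence between held-out losses negligible. These conditions can fail at penalties of order $1/n$, that is, for a Gaussian prior of fixed variance.

The normal limits we know beyond that range use a model for the design. Park and Lee (2026) [16] treat logistic regression with Gaussian predictors in proportional dimension. They also allow arbitrary dimension, in a regime where their interval is equivalent to that of [4]. The paper [20] treats ridge regression with Gaussian data or smooth images of Gaussians. Louart (2026) [14] treats linear functionals of regularized estimators under a Poincaré inequality. Theorem 3.1 below needs no such model.

Both of our applications follow from a general criterion, Theorem 2.1. Its proof borrows Stein's method with difference operators and operator norms from Chatterjee (2008, 2009) [7, 8], and the stabilizing effect of bagging from Soloff et al. (2024) [18]. We check the criterion through a dimension-free Bessel inequality for the effects of deleting observations (Lemma 2), which uses self-concordance in the sense of Bach (2010) [2].

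## 2 Leave-one-out statistics and generalized empirical likelihood

Let $Z,Z',Z_1,Z_2,\dots$ be i.i.d. with law $\mathbb P$. The law, the dimension, the features and the penalty $\rho>0$ may depend on $n$, while $K$ is a fixed constant. We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $|b|_A^2=b^\top Ab$.

### 2.1 Centering by the effective dimension

Let $g(z)=g(z,\theta)\in\mathbb R^d$ be the constraint function at the true parameter, with mean zero and covariance $\Sigma$. For a convex generator $\varphi$ and an index set $I$, let $\lambda(I)$ maximize

$$-\frac1n\sum_{i\in I}\Big(\lambda^\top g(Z_i)+\varphi(\lambda^\top g(Z_i))\Big)-\frac\rho2|\lambda|^2 .$$

Let $\gamma_n^*$ be the maximum for $I=[n]$, and let $\mu$ be the vector of eigenvalues of $S_n^2=n^{-1}\sum_i g(Z_i)g(Z_i)^\top$. Theorem 2.2 of [10], read with the factor $n$ used in its proof, asserts that

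$$\frac{2n\gamma_n^*-\|\mu/(\mu+\rho)\|_1}{\sqrt2\,\|\mu/(\mu+\rho)\|_2}\tag{1}$$

is asymptotically standard normal when $d>n$, $\Sigma$ is positive definite and bounded, and the denominator diverges.

**Proposition 2.1.** *Let $Z$ be uniform on $[2n]$, and let $g(Z)=\sqrt n\,(e_Z-\mathbf 1/(2n))$, viewed in the hyperplane $\mathbf 1^\perp$. Thus $d=2n-1$ and $\Sigma=\mathrm{Id}/2$. For $\varphi(u)=u^2/2$ and $\rho=1$, both the ratio (1) and its denominator tend to $+\infty$ in probability.*

To see the cause, put $\xi_i=-\lambda([n]\setminus i)^\top g(Z_i)$. In the $\chi^2$ case, the Sherman–Morrison formula writes the numerator of (1) as

$$\sum_i(1-b_i)\xi_i,\qquad b_i=n^{-1}g(Z_i)^\top(S_n^2+\rho\,\mathrm{Id})^{-1}g(Z_i).$$

Each $\xi_i$ has mean zero, but it may be correlated with the leverage $b_i$. We therefore use $\sum_i\xi_i$, which is exactly centered for every divergence. This follows the spirit of the jackknife tests of Chao et al. (2014) [6].

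### 2.2 A general view of leave-one-out sums

Let $h(z;I)$ be a function of $z$ and of the unordered sample $(Z_i)_{i\in I}$, and let $R(I)=\int h(z;I)\,\mathbb P(dz)$. For any function of $I$, set $\Delta_kh(I)=h(I)-h(I\setminus k)$ and $\nabla h=(\Delta_kh)_k$. Define

$$h_i=h(Z_i;[n]\setminus i),\qquad \bar h=\frac1n\sum_ih_i,\qquad D_{ij}=\Delta_jh(Z_i;[n]\setminus i),$$

$$W_n=\sum_i\big(h_i-R([n]\setminus i)\big),\qquad V_n=\sum_i(h_i-\bar h)^2+\sum_{i\ne j}D_{ij}D_{ji}.\tag{2}$$

The quantity $V_n$ is computed from the data. We call $h$ *calibrated* if $\sigma_n^2=\mathbb EW_n^2/n$ is bounded and

$$\mathbb E\,|V_n/n-\sigma_n^2|\to0,\qquad \mathbb E\,e^{isW_n/\sqrt n}-e^{-\sigma_n^2s^2/2}\to0\quad(s\in\mathbb R).$$

A sequence $m=m_n\le n$ is *admissible* if $\liminf m/n>1/2$. Consider two conditions.

**C1** For all admissible $\tilde m\le m$ with $\tilde m/m\to1$,
$$\mathbb E|h(Z;[m])-h(Z;[\tilde m])|^2+\mathbb E|\nabla h(Z;[m])-\nabla h(Z;[\tilde m])|^2\to0 .$$

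**C2** For all admissible $m$, $\langle\nabla h(Z;[m]),\nabla h(Z';[m])\rangle\to0$ in probability.

Classical stability conditions ask the influence vector $\nabla h$ to vanish. Here it may have norm of order one, provided that it is nearly orthogonal at two independent test points.

**Theorem 2.1.** *If $h$ is uniformly bounded and satisfies **C1** and **C2**, then $h$ is calibrated. Moreover,*
$$\sqrt n\,\big(\bar h-R([n])\big)=W_n/\sqrt n+o_{\mathbb P}(1).$$

### 2.3 Calibrating the penalized dual likelihood

Take $h(z;I)=-\lambda(I)^\top g(z)$. Then $R=0$ and $W_n=\sum_i\xi_i$. We use the following assumptions.

**A1** $\varphi\in C^3(\mathbb R)$, $\varphi(0)=\varphi'(0)=0$, $\varphi''(0)=1$, $0<\varphi''\le K$ and $|\varphi'''|\le K\varphi''$.

**A2** $|g|^2\le Kn\rho$ and $\|\Sigma\|\le K\rho$.

**A3** The variables $h(Z;[m])^2$, for $n\ge1$ and $n/2\le m\le n$, are uniformly integrable.

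**A4** $d\le Kn$ and $\operatorname{tr}\Sigma\ge n\rho/K$.

**Theorem 2.2.** *Under **A1**–**A3**, $h$ is calibrated. If **A4** also holds, then*
$$W_n/\sqrt{V_n}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

Assumption **A1** covers the $\chi^2$ divergence and the quasi-Kullback divergences of Bertail et al. (2015) [5]. The example of Proposition 2.1 satisfies **A1**–**A4**. For rare binary features, **A3** is automatic and the classical divergences are allowed.

**Corollary 2.1.** *Let $g=f-\theta$, where $f\in\{0,1\}^d$ has between $1$ and $K$ nonzero coordinates and $\theta=\mathbb Ef(Z)$. Suppose that $d\le Kn$, $\max_r\theta_r\le K/n$ and $1/K\le n\rho\le K$. Then $W_n/\sqrt{V_n}\to\mathcal N(0,1)$ for every Cressie–Read divergence with index in $[0,1]$, whatever the dependence between the coordinates of $f$.*

The indices $0$, $1/2$ and $1$ give empirical likelihood, Hellinger and relative entropy.

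## 3 Application to MaxEnt tagging

Now $Z=(x,t)$ consists of a context and a tag $t\in[T]$, with $T$ fixed. Given features $f(x,t)\in\mathbb R^d$, the penalized MaxEnt tagger is

$$p_\lambda(t|x)=\frac{e^{\lambda^\top f(x,t)}}{\sum_{t'}e^{\lambda^\top f(x,t')}},\qquad \lambda(I)=\arg\max_\lambda\Big\{\frac1n\sum_{i\in I}\log p_\lambda(t_i|x_i)-\frac\rho2|\lambda|^2\Big\}.$$

The model need not be correct. Fix $\chi\in C^2[0,1]$ and let $h(z;I)=\chi(p_{\lambda(I)}(t|x))$. Examples are the error rate $1-p$ of the randomized tagger, the floored log-loss $-\log(p+c)$ with $c>0$, and the binary Brier score $(1-p)^2$. Here $\bar h$ is the leave-one-out error, and $R([n])$ is the risk of the tagger trained on all the data.

**Theorem 3.1.** *For any sequence of laws, dimensions, features and penalties with $\sup_{x,t}|f(x,t)|^2\le Kn\rho$, the conclusions of Theorem 2.1 hold. In particular, if $\liminf\sigma_n>0$, then*

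$$\frac{n\,(\bar h-R([n]))}{\sqrt{V_n}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

*Without any condition on $\sigma_n$, for every $\varepsilon>0$ and $\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}\ \inf\ \Pr\Big(|\bar h-R([n])|\le z_{1-\alpha/2}\frac{\sqrt{\max(V_n,0)}}{n}+\frac{\varepsilon}{\sqrt n}\Big)\ge1-\alpha .$$

*Here $z_{1-\alpha/2}$ is the normal quantile, and the infimum is over all $(\mathbb P,d,f,\rho)$ satisfying the bound on $f$.*

The theorem covers sparse indicators with Zipf frequencies, bounded dense embeddings and any combination of the two.

The second sum in (2) cannot be omitted. Take $n$ equiprobable words, two tags, one indicator per word–tag pair, $\rho=1/n$ and $\chi(p)=p$. Every product $D_{ij}D_{ji}$ is then nonnegative, and each word seen exactly twice contributes a constant. The sum is therefore of order $n$.

The theorem gives no rate of convergence, and it does not cover the discontinuous 0–1 loss. As in [10], the observations are independent. Computing $V_n$ requires the leave-two-out fits.

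## Appendix

Constants $C,c>0$ may depend on $K$, $T$, the divergence and the test function. Further dependence is shown by a subscript.

### Appendix 1: Proof of Theorem 2.1

We start with a standard discrete form of the variance bound for Skorokhod integrals. Let $\mathbb E_i$ integrate out $Z_i$.

**Lemma 1.** *Let $\zeta_i$ be square integrable with $\mathbb E_i\zeta_i=0$, and let $\zeta_i^{(j)}$ not depend on $Z_j$. Then*
$$\mathbb E\Big(\sum_i\zeta_i\Big)^2\le\sum_i\mathbb E\zeta_i^2+\sum_{i\ne j}\mathbb E(\zeta_i-\zeta_i^{(j)})^2 .$$

*Proof.* For $i\ne j$, we have $\mathbb E\zeta_i\zeta_j=\mathbb E(\zeta_i-\mathbb E_j\zeta_i)(\zeta_j-\mathbb E_i\zeta_j)$. Use $2ab\le a^2+b^2$ and the fact that $\mathbb E_j$ is an orthogonal projection. ∎

Put $\|h\|_m^2=\mathbb Eh(Z;[m])^2+\mathbb E|\nabla h(Z;[m])|^2$. Lemma 1 and Cauchy–Schwarz give

$$\mathbb EW_n(h)^2\le n\|h\|_{n-1}^2,\qquad \mathbb E|V_n(h)-V_n(\tilde h)|\le n\|h-\tilde h\|_{n-1}\big(\|h\|_{n-1}+\|\tilde h\|_{n-1}\big).$$

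Since $W_n$ is linear in $h$, we obtain an *approximation principle*. If $\|h\|_{n-1}$ is bounded, and $\limsup_n\|h-\tilde h\|_{n-1}$ can be made arbitrarily small with $\tilde h$ calibrated, then $h$ is calibrated.

**Step 1: bagging.** Fix $\tau\in(0,1/4)$ and put $q=1-\tau$. Let $\omega_i$ be independent Bernoulli$(q)$ variables, $I_\omega=\{i\in I:\omega_i=1\}$, and $h^\tau(z;I)=\mathbb E_\omega h(z;I_\omega)$. Then

$$\Delta_kh^\tau(z;I)=\mathbb E_\omega\Delta_kh(z;I_\omega)=\tau^{-1}\mathbb E_\omega[(\omega_k-q)h(z;I_\omega)].\tag{3}$$

For $j\ne k$, the same formula gives $\Delta_j\Delta_kh^\tau$, with the factor $\tau^{-2}(\omega_j-q)(\omega_k-q)$. Bessel's inequality yields the pointwise bound

$$|\nabla h^\tau|^2+\sum_{j\ne k}(\Delta_j\Delta_kh^\tau)^2\le C_\tau.\tag{4}$$

Let $m$ be admissible. By a diagonal argument, the maximum of the expression in **C1** over $(1-2\tau)m\le\tilde m\le m$ tends to zero as $n\to\infty$ and then $\tau\to0$. That expression is always $O(n)$, and $[m]_\omega$ has fewer than $(1-2\tau)m$ elements with exponentially small probability. Hence (3), Jensen's inequality and exchangeability give

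$$\lim_{\tau\to0}\limsup_n\|h-h^\tau\|_m=0.\tag{5}$$

By (4) and (5), $|\nabla h(Z;[m])|^2$ is uniformly integrable. So **C2** holds in $L^1$, and

$$\mathbb E|\nabla R([m])|^2=\mathbb E\langle\nabla h(Z;[m]),\nabla h(Z';[m])\rangle\to0.\tag{6}$$

Since $|nR([n])-\sum_iR([n]\setminus i)|\le\sqrt n\,|\nabla R([n])|$, the last assertion of the theorem follows.

Replacing $h$ by $h-R$ preserves **C1**, **C2** and $W_n$. It changes the vector $(h_i-\bar h)_i$ by at most $|\nabla R([n])|$ in norm. It changes the matrix $D$ by a matrix of mean squared norm $n\mathbb E|\nabla R([n-1])|^2$. By (6), $V_n$ changes by $o(n)$ in $L^1$. We may therefore assume $R=0$.

**Step 2: operator norm.** For admissible $m$, let $D^{[m]}$ have rows $r_i=\nabla h(Z_i;[m]\setminus i)$, $i\le m$. By **C1**, $r_1$ and $r_2$ change by $o(1)$ in $L^2$ if both are computed on $[m]\setminus\{1,2\}$. Thus **C2** gives $\langle r_1,r_2\rangle\to0$ in probability. For every $B$,

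$$\|D^{[m]}\|^2\le\Big(\sum_{i,j}\langle r_i,r_j\rangle^2\mathbf 1_{\{|r_i|,|r_j|\le B\}}\Big)^{1/2}+\sum_i|r_i|^2\mathbf 1_{\{|r_i|>B\}} .$$

The first term has mean $o(n)$, and uniform integrability controls the second. Hence $\mathbb E\|D^{[m]}\|^2=o(n)$.

**Step 3: second differences.** By (5) and the approximation principle, it suffices to show that $h^\tau$ is calibrated for fixed $\tau$. From now on $h_i$, $D_{ij}$ and $W=W_n$ refer to $h^\tau$. Put $D_{ijk}=\Delta_j\Delta_kh^\tau(Z_i;[n]\setminus i)$ for distinct $i,j,k$, and $D_{ijk}=0$ otherwise.

We claim that there is a random variable $L\ge1$ with $\mathbb EL=o(n)$ such that

$$\sum_i\Big(\sum_kD_{ik}b_k\Big)^2+\sum_{i,j}\Big(\sum_kD_{ijk}b_k\Big)^2\le L|b|^2\qquad\text{for all }b\in\mathbb R^n.\tag{7}$$

Let $D^\omega_{ik}=\omega_i\Delta_kh(Z_i;[n]_\omega\setminus i)$. This is the matrix of Step 2 for the sample $[n]_\omega$, padded with zeros. Its squared norm has mean $o(n)$, because samples smaller than $(1-2\tau)n$ are exponentially unlikely. By (3), $D=q^{-1}\mathbb E_\omega D^\omega$ and, for $j\ne i$,

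$$\sum_kD_{ijk}b_k=(q\tau)^{-1}\mathbb E_\omega[(\omega_j-q)(D^\omega b)_i]-D_{ij}b_j .$$

Bessel's inequality in $j$ proves (7) with $L=1+C_\tau\mathbb E_\omega\|D^\omega\|^2$.

Set $c_k=\sum_iD_{ik}^2+\sum_{i,j}D_{ijk}^2$. Then (4) and (7) give

$$c_k\le L,\qquad\sum_kc_k\le C_\tau n.\tag{8}$$

**Step 4: two variance bounds.** Define

$$V^0=\sum_ih_i^2+\sum_{i,j}D_{ij}D_{ji},\qquad U=\sum_jU_j,\qquad U_j=\sum_i(h_i-D_{ij})D_{ji}.$$

Deleting observation $k$ decreases $V^0$ by

$$h_k^2+2\sum_iD_{ik}D_{ki}+2\Big(\sum_ih_iD_{ik}+\sum_{i,j}D_{ji}D_{ijk}\Big)-\Big(\sum_iD_{ik}^2+\sum_{i,j}D_{ijk}D_{jik}\Big).$$

Square each term and sum over $k$. The first two terms contribute at most $C_\tau n$, by (4) and (8). The first bracket contributes at most $C_\tau Ln$, by the adjoint of (7). The last bracket is at most $c_k$ in absolute value, so it contributes at most $C_\tau Ln$. The Efron–Stein inequality gives $\operatorname{Var}V^0=o(n^2)$.

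Since $h_i-D_{ij}$ does not depend on $Z_j$ for $i\ne j$, we have $\mathbb E_jU_j=0$. Also $\sum_jU_j^2\le C_\tau Ln$. Deleting $k\ne j$ decreases $U_j$ by

$$(h_k-D_{kj})D_{jk}+\sum_iD_{ji}D_{ik}-\sum_iD_{ji}D_{ijk}+\sum_iD_{jki}h_i-\sum_i(D_{ij}+D_{ik}-D_{ijk})D_{jik}.$$

Square each term and sum over $j\neq k$.

- The first and third terms contribute at most $C_\tau n$, by (4).
- The second contributes at most $\|D\|^2|D|^2\le C_\tau Ln$.
- The fourth contributes at most $CLn$, by (7).
- The fifth contributes at most $C_\tau Ln$, by Cauchy–Schwarz and (8).

Lemma 1 gives $\mathbb EU^2=o(n^2)$.

**Step 5: Stein's identity.** Deleting observation $i$ decreases $W$ by $\Delta_iW=h_i+\sum_jD_{ji}$. Hence $\sum_ih_i\Delta_iW=V^0+U$. Lemma 1, applied conditionally on $Z_i$, and (4) give $\sum_i\mathbb E(\Delta_iW)^2\le C_\tau n$.

Since $\mathbb E_ih_i=0$, every function $F$ of at most linear growth satisfies

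$$\mathbb E[WF(W)]=\sum_i\mathbb E\big[h_i\big(F(W)-F(W-\Delta_iW)\big)\big].$$

Taking $F(w)=w$ gives $\mathbb EV^0=n\sigma_n^2$. As $V_n=V^0-W^2/n$, Step 4 shows that $V_n/n-\sigma_n^2\to0$ in $L^1$.

Now take $F(w)=e^{isw/\sqrt n}$ and apply Taylor's formula. By Step 4, the characteristic function $\phi_n$ of $W/\sqrt n$ satisfies $\phi_n'(s)+\sigma_n^2s\phi_n(s)\to0$ locally uniformly. Integrating gives $\phi_n(s)-e^{-\sigma_n^2s^2/2}\to0$. ∎

### Appendix 2: Verification of C1 and C2

**A common form.** After multiplying $\lambda$ by $\sqrt{n\rho}$, both programs minimize

$$F_I(\lambda)=\sum_{i\in I}\ell_i(X_i\lambda)+\tfrac12|\lambda|^2,\qquad X_i=X(Z_i),\quad|X(z)|\le C.$$

We verify **C1** and **C2** for $h(z;I)=\psi(X(z)\lambda(I))$ in two cases. Write $w$ and $H$ for the gradient and Hessian of $\ell$.

**Case (E)**, under **A1**–**A3**. Here $X=g^\top/\sqrt{n\rho}$ and $\ell(u)=u+\varphi(u)$. The function $\psi$ is any fixed bounded $C^2$ function with bounded first and second derivatives. Put $N(u)=1$ and $\operatorname{dist}(u,\tilde u)=\min(1,|u-\tilde u|)$. By **A2**, $\|\mathbb EX^\top X\|\le K/n$.

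**Case (M)**, under the assumption of Theorem 3.1. Here $X$ has rows $f(x,t')^\top/\sqrt{n\rho}$. With $p(u)$ the softmax vector, $\ell=-\log p_t$ and $\psi=\chi\circ p_t$. Put $N=(p_tH)^{1/2}$ and $\operatorname{dist}(u,\tilde u)=|p(u)-p(\tilde u)|$.

In both cases $\|H\|\le C$. For $|y|\le B$ we have

$$C_B^{-1}H(u)\preceq H(u+y)\preceq C_BH(u),\qquad |b^\top(H(u+y)-H(u))b'|\le C_B|y|\,|b|_{H(u)}|b'|_{H(u)},\tag{9}$$

$$\|H(u+y)-H(\tilde u+y)\|+|\psi'(u+y)-\psi'(\tilde u+y)|\le C_B\operatorname{dist}(u,\tilde u),\tag{10}$$

$$|\psi'(u+y)b|\le C_B|N(u)b|,\qquad|\psi''(u+y)[b,b]|\le C_B|N(u)b|\,|b|.\tag{11}$$

In (E), these follow from **A1** and the bounds on $\psi$. In (M), $|b|_H^2$ is the variance of the coordinates of $b$ under $p$, and $\ell'''$ is the corresponding third central moment. This gives (9). For bounded $y$, $p(u+y)$ is a Lipschitz function of $p(u)$, and their coordinates are comparable. This gives (10). Finally,

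$$w=p-e_t,\qquad p_t\,ww^\top\preceq H,\qquad p_t'=-p_tw^\top,\qquad p_t''=p_t(ww^\top-H),$$

which gives (11).

**Deleting one observation.** Give the observations weights $\pi_i\in[0,1]$. Let $u_i=X_i\lambda$, $w_i$ and $H_i$ be evaluated at the weighted minimizer, and put

$$A=\mathrm{Id}+\sum_i\pi_iX_i^\top H_iX_i .$$

Suppose that a weight $\pi_k=1$ is lowered to $1-s$. Write $v_k(s)$ for the displacement of the minimizer, and $w_k(s)$, $A_{k,s}$ for the new values of $w_k$, $A$. Set $v_k=v_k(1)$. Strong convexity and implicit differentiation give

$$|v_k(s)|\le C|w_k|,\qquad v_k'(s)=A_{k,s}^{-1}X_k^\top w_k(s).\tag{12}$$

**Lemma 2.** *Let $J$ be a set of indices of weight one, and let $\alpha_k\in[0,1]$. Suppose that $|w_k(s)|\le B$ and $\alpha_kw_k(s)w_k(s)^\top\preceq BH_k$ for $k\in J$ and $s\in[0,1]$. Then, for every $y\in\mathbb R^d$,*

$$\sum_{k\in J}\alpha_kv_kv_k^\top\preceq C_BA^{-1},\qquad\sum_{k\in J}\alpha_k\,|X_kA_{k,1}^{-1}y|_{H_k}^2\le C_B|y|^2 .$$

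*Proof.* By (12), every score moves by at most $C_B$. By (9) and $X_k^\top H_kX_k\preceq C\,\mathrm{Id}$, the matrices $A_{k,s}$ and $A$ are comparable up to a factor $C_B$. In particular $|v_k'(s)|_A\le C_B$. Again by (9) and Cauchy–Schwarz,

$$|b^\top(A-A_{k,s})b'|^2\le C_B\,|b'|_A^2\,Q_k(b,s),\tag{13}$$

where
$$Q_k(b,s)=|X_kb|_{H_k}^2+\sum_l\pi_l|X_lb|_{H_l}^2|X_lv_k(s)|^2 .$$

Let $\beta(s)$ be the operator norm of the matrix with columns $\sqrt{\alpha_k}A^{1/2}v_k(s)$, $k\in J$. Since $A\succeq\mathrm{Id}$, we have $\sum_k\alpha_k|X_lv_k(s)|^2\le C\beta(s)^2$ for every $l$. Therefore

$$\sum_k\alpha_kQ_k(b,s)\le C(1+\beta(s)^2)|b|_A^2.\tag{14}$$

By (12),
$$b^\top Av_k'(s)=w_k(s)^\top X_kb+b^\top(A-A_{k,s})v_k'(s).$$
The hypothesis, (13) and (14) give
$$\sum_k\alpha_k(b^\top Av_k'(s))^2\le C_B(1+\beta(s)^2)|b|_A^2 .$$
Thus $\beta(s)\le C_B\int_0^s(1+\beta)$. Gronwall's lemma gives $\beta(1)\le C_B$, which is the first claim.

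For the second, put $b=A^{-1}y$ and $b_k=A_{k,1}^{-1}y-b$. Then $A_{k,1}b_k=(A-A_{k,1})b$, so (13) gives $|b_k|_A^2\le C_BQ_k(b,1)$. Sum over $k$ using (14), $|X_kb_k|_{H_k}\le|b_k|_A$ and $|b|_A\le|y|$. ∎

Now take unit weights on $I=[m]$, with $m$ admissible. For $B\ge2$, call $k$ *$B$-regular* if $|u_k|\le B$ in (E), or if $p_{t_k}(u_k)\ge1/B$ in (M).

In (E), Lemma 2 applies to the regular indices with $\alpha_k=1$, because $\varphi''(u)\ge e^{-K|u|}$. In (M), it applies to all indices of weight one, with $\alpha_k=p_{t_k}(u_k)$ and a constant independent of $B$. Let $G$ be the matrix with columns $v_k$, over any set of $B$-regular indices. In both cases,

$$GG^\top\preceq C_BA^{-1},\qquad\sup_z|X(z)G|\le C_B.\tag{15}$$

**A new observation.** Put $a(z)=N(X(z)\lambda(I))X(z)$. For every $k$, regular or not, $|\Delta_kh(z;I)|\le C|a(z)v_k|$.

**Lemma 3.** *In both cases,*
$$\mathbb E|a(Z)A^{-1}a(Z')^\top|^2\le\frac Cn,\qquad\lim_{B\to\infty}\limsup_n\ \mathbb E\sum_{k\text{ not }B\text{-regular}}|a(Z)v_k|^2=0 .$$

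*Proof in (E).* The first quantity is at most $\operatorname{tr}[(\mathbb EX^\top X)^2]\le C/n$. By (12) and **A2**, the second expectation is at most
$$C\,\mathbb E\big[(1+u_1^2)\mathbf 1_{\{|u_1|>B\}}\big].$$
Subtracting the stationarity equations gives $v_1=\bar A^{-1}X_1^\top w_1$, with an averaged Hessian $\bar A\succeq\mathrm{Id}$. Hence $X_1\lambda(I\setminus1)=u_1+b(1+\varphi'(u_1))$ for some $b\in[0,C]$. Since $\varphi'(u)$ has the sign of $u$, we get $|u_1|\le|X_1\lambda(I\setminus1)|+C$. Now apply **A3**.

*Proof in (M).* Changing one weight changes all the probabilities and Hessians by bounded factors. Regard $Z$ as $Z_{m+1}$, and apply the second inequality of Lemma 2 to $[m+1]$, with $y$ a column of $X(Z')^\top$. Exchangeability gives $\mathbb E|a(Z)A^{-1}X(Z')^\top|^2\le C/m$, and the first claim follows.

For the second, fix $k\le m$. By (12),
$$|a(Z)v_k|^2\le C\int_0^1|a(Z)A_{k,s}^{-1}X_k^\top|^2\,ds .$$
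If $k$ is not $B$-regular in $[m+1]\setminus j$ for some $j\neq k$, then the event $E_k=\{p_{t_k}(u_k)\le C/B\}$ holds for the fit on $[m+1]$. Apply Lemma 2 to $[m+1]$, with $\pi_k=1-s$, $J=[m+1]\setminus k$, and $y$ a column of $X_k^\top$. Exchangeability of the indices in $J$ gives

$$\mathbb E\big[|a(Z)v_k|^2\mathbf 1_{\{k\text{ not }B\text{-regular}\}}\big]\le\frac Cm\Pr(E_k).$$

Comparison with $\lambda=0$ shows that the mean training loss is at most $\log T$. Markov's inequality gives $\Pr(E_k)\le\log T/\log(B/C)$ for large $B$. Sum over $k$. ∎

Let $\Sigma_a=\int a^\top a\,d\mathbb P$. The Frobenius norm is monotone on positive semidefinite matrices, so (15) and Lemma 3 give

$$\mathbb E\sum_k(v_k^\top\Sigma_av_k)^2\le\mathbb E|G^\top\Sigma_aG|^2=\mathbb E|a(Z)GG^\top a(Z')^\top|^2\le C_B/n,\tag{16}$$

where the sum runs over the columns of $G$.

**Proof of C2.** By Lemma 3, the irregular indices contribute arbitrarily little in $L^1$ when $B$ is large. For regular $k$, (11) gives

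$$\Delta_kh(z;I)=b(z)^\top a(z)v_k+O_B\big(|a(z)v_k|\,|X(z)v_k|\big),$$

where $|b(z)|\le C$ and $b(z)$ does not depend on $k$. By (15) and Cauchy–Schwarz, the regular part of the inner product in **C2** is bounded by

$$C|a(Z)GG^\top a(Z')^\top|+C_B\Big(\sum_k|a(Z)v_k|^2|a(Z')v_k|^2\Big)^{1/2}.$$

Both terms tend to zero in $L^2$, by (16). ∎

**Deleting many observations.** Let $\tilde I=[\tilde m]$, with $\tilde m\le m$ and $\tilde m/m\to1$. Mark the quantities computed on $\tilde I$ with a tilde. Put $\delta_l=\operatorname{dist}(u_l,\tilde u_l)$ for $l\in\tilde I$, and $\delta_l=1$ for $l\in I\setminus\tilde I$. Put $\delta(z)=\operatorname{dist}(X(z)\lambda,X(z)\tilde\lambda)$. Let $J\subset\tilde I$ be the set of indices that are $2B$-regular in both samples.

**Lemma 4.** *For fixed $B$,*
$$\mathbb E\sum_l\delta_l=o(n),\qquad\mathbb E\sum_{k\in J}|v_k-\tilde v_k|_A^2=o(n),\qquad\mathbb E\delta(Z)\to0 .$$

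*Proof.* Let $r=m-\tilde m=o(n)$. In (E), strong convexity gives

$$|\tilde\lambda|\le\Big|\sum_{l\in\tilde I}X_l\Big|,\qquad|\lambda-\tilde\lambda|\le\Big|\sum_{l\in I\setminus\tilde I}X_l^\top w(X_l\tilde\lambda)\Big|.$$

The first inequality and **A2** give $\mathbb Ew(X(Z)\tilde\lambda)^2\le C$. Given $\tilde\lambda$, the terms of the second sum are i.i.d. The squared norm of their mean is at most $(K/n)\int w(X\tilde\lambda)^2d\mathbb P$. Hence $\mathbb E|\lambda-\tilde\lambda|^2\le Cr$, and **A2** gives the third claim. Symmetrization and contraction [12] give
$$\mathbb E\sup_{|b|\le1}\sum_{l\in I}|X_lb|\le C\sqrt n .$$
The bounded variable $n^{-1}\sum_l\delta_l$ therefore tends to zero in probability, which is the first claim.

In (M), stationarity of $\tilde\lambda$ and nonnegativity of the losses give

$$\sum_{l\in\tilde I}\mathrm{KL}\big(p(\tilde u_l)\,\|\,p(u_l)\big)\le F_{\tilde I}(\lambda)-F_{\tilde I}(\tilde\lambda)\le\min F_I-\min F_{\tilde I}.$$

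Adding observation $j$ to $[j-1]$ raises the minimum by at most
$$\ell_j(X_j\lambda([j-1]))\le\ell_j(X_j\lambda([j]))+C .$$
This has mean at most $\log T+C$. Pinsker's inequality gives $\mathbb E\sum_l\delta_l^2\le Cr$, and the first claim follows.

We prove the second claim in both cases. The vector $v_k$ solves $\Psi(v_k)=X_k^\top w_k$, where

$$\Psi(v)=v+\sum_{l\in I\setminus k}X_l^\top\big(\ell_l'(u_l+X_lv)-\ell_l'(u_l)\big).$$

Likewise $\tilde\Psi(\tilde v_k)=X_k^\top\tilde w_k$. For $k\in J$, both vectors have norm at most $C_B$. By (9) and (10),

$$\begin{aligned}c_B|v_k-\tilde v_k|_A^2&\le\langle\Psi(v_k)-\Psi(\tilde v_k),v_k-\tilde v_k\rangle\\&=\langle X_k^\top(w_k-\tilde w_k)+\tilde\Psi(\tilde v_k)-\Psi(\tilde v_k),v_k-\tilde v_k\rangle\\&\le C_B\delta_k+C_B\sum_l\delta_l\big(|X_lv_k|^2+|X_l\tilde v_k|^2\big).\end{aligned}$$

By (15), the sum of the last expression over $k\in J$ is at most $C_B\sum_l\delta_l$.

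It remains to prove the third claim in (M). The preceding estimates also hold for the samples $[m+1]$ and $[\tilde m+1]$. Deleting observation $1$ from both makes $Z_1$ a new observation, so

$$\mathbb E\delta(Z)\le C\Pr(1\notin J)+C\,\mathbb E\big[(\delta_1+|v_1-\tilde v_1|)\mathbf 1_{\{1\in J\}}\big].$$

The second term tends to zero by exchangeability. The first is at most $C/\log B$, and $B$ is arbitrary. ∎

**Proof of C1.** We have $|h(z;I)-h(z;\tilde I)|\le C\delta(z)$, so only the gradients need attention.

First consider the indices outside $J$, in either sample. Those that are not $B$-regular are controlled by Lemma 3. Those that are $B$-regular have $\delta_k\ge1/(2B)$, so their expected number is $o(n)$. By Cauchy–Schwarz and (16), they contribute $o(1)$ to $\mathbb E|\nabla h|^2$.

Let $G$ and $\tilde G$ have columns $v_k$ and $\tilde v_k$, $k\in J$. By (10), (11) and (15),

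$$\sum_{k\in J}|\Delta_kh(z;I)-\Delta_kh(z;\tilde I)|^2\le C_B|a(z)(G-\tilde G)|^2+C_B\delta(z)^2 .$$

The right side is bounded by a constant depending on $B$. It therefore suffices to show that $\int|a(G-\tilde G)|^2d\mathbb P\to0$ in probability. This integral equals

$$\int\langle a(G-\tilde G),\,aG-\tilde a\tilde G\rangle\,d\mathbb P+\int\langle a(G-\tilde G),\,(\tilde a-a)\tilde G\rangle\,d\mathbb P.\tag{17}$$

The second term tends to zero by (15) and Lemma 4, since $N$ is bounded and uniformly continuous for $\operatorname{dist}$.

For the first, put $P(z)=a(z)A^{-1/2}$, and let $Q(z)$ be either $a(z)G$ or $\tilde a(z)\tilde G$. Then

$$\Big|\int\langle a(G-\tilde G),Q\rangle\,d\mathbb P\Big|\le|A^{1/2}(G-\tilde G)|\cdot\Big|\int P^\top Q\,d\mathbb P\Big|.$$

The first factor is $o_{\mathbb P}(\sqrt n)$ by Lemma 4. The square of the second equals
$$\iint\big\langle P(z)P(z')^\top,\,Q(z)Q(z')^\top\big\rangle\,\mathbb P(dz)\mathbb P(dz').$$
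This is $O_{\mathbb P}(1/n)$ by Cauchy–Schwarz, Lemma 3 and (16). So (17) tends to zero in probability. Letting $B\to\infty$ proves **C1**. ∎

### Appendix 3: Proofs of the remaining statements

**Proof of Theorem 3.1.** Apply Theorem 2.1 in case (M). For the uniform statement, choose a sequence of models approaching the infimum. Every subsequence has a further subsequence along which $\sigma_n$ converges. If the limit is positive, use the studentized normal limit. If it is zero, then $\sqrt n(\bar h-R([n]))\to0$ in probability. ∎

**Proof of Theorem 2.2.** Here $\Delta_kh(Z;I)=X(Z)v_k$. By (15), Lemma 3 and **A3**, the variable $h^2+|\nabla h|^2$, evaluated at $(Z;[n-1])$, is uniformly integrable.

Choose smooth bounded functions $\psi_B$ that equal the identity on $[-B,B]$, with $0\le\psi_B'\le1$ and $\psi_B''$ bounded. Then
$$\|h-\psi_B(h)\|_{n-1}^2\le\mathbb E\big[(h^2+|\nabla h|^2)\mathbf 1_{\{|h|+|\nabla h|>B\}}\big].$$
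Each $\psi_B(h)$ is calibrated, by Theorem 2.1 in case (E). The approximation principle shows that $h$ is calibrated.

It remains to bound $\sigma_n$ from below under **A4**. Put $M=\Sigma/\rho$, $s=\sum_{i<n}X_i^\top$ and $\lambda=\lambda([n-1])$, in the rescaled form. Then $|\lambda|\le|s|$, $cn\le\mathbb E|s|^2\le Cn$, and

$$\mathbb E\sum_{i<n}(X_is)^2\le n\mathbb E|X|^4+\operatorname{tr}M^2\le Cn .$$

Since $0\le\varphi(u)\le Ku^2/2$, every $\tau>0$ satisfies

$$s^\top\lambda\le F_{[n-1]}(\lambda)\le F_{[n-1]}(-\tau s)\le-\tau|s|^2+\frac{\tau^2}2\Big(|s|^2+K\sum_{i<n}(X_is)^2\Big).$$

A small constant $\tau$ gives $-\mathbb Es^\top\lambda\ge cn$.

Let $Q=(M+\eta\,\mathrm{Id})^{-1}$ and $Y=\sum_{i\ne j}X_iQX_j^\top$. Then $\mathbb EY^2\le2\operatorname{tr}[(MQ)^2]\le2d$. Only the terms of $Y$ containing $X_i$ are correlated with $\xi_i$, so

$$\mathbb E[W_nY]=-2\mathbb E\lambda^\top MQs=-2\mathbb E\lambda^\top s+2\eta\,\mathbb E\lambda^\top Qs\ge2cn-C\sqrt{n\eta d}.$$

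The last step uses $\eta^2\mathbb E|Qs|^2\le\eta^2\operatorname{tr}(MQ^2)\le\eta d$. Since $d\le Kn$, a small constant $\eta$ gives $\mathbb E[W_nY]\ge cn$. Cauchy–Schwarz yields $\mathbb EW_n^2\ge c'n$. ∎

**Proof of Corollary 2.1.** Use the original scale, with $\kappa=n\rho$. We have $\Sigma\preceq K\operatorname{diag}(\theta)$ and $\operatorname{tr}\Sigma\ge1-K/n$. So **A2** and **A4** hold for large $n$, with a larger constant.

Take any $I\subset[n]$. Put $f_i=f(Z_i)$, $u_i=\lambda^\top(f_i-\theta)$ and $w_i=1+\varphi'(u_i)>0$. The optimum is interior, because $\varphi'$ diverges at the right end of its domain. Hence

$$\kappa\lambda=-\sum_{i\in I}w_i(f_i-\theta).\tag{18}$$

For the index $\nu\in[0,1]$, we have $u_i=(w_i^{\nu-1}-1)/(\nu-1)$, read as $\log w_i$ at $\nu=1$. Thus $u_i\ge1-1/w_i$. Multiplying (18) by $\lambda$ gives $\sum_iw_i+\kappa|\lambda|^2\le n$. Since $|\theta|^2\le K^2/n$, it follows that

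$$|\lambda^\top\theta|\le C,\qquad\kappa\lambda_r\le K-\sum_iw_if_{ir}.$$

Summing over the active features of observation $i$ gives $\kappa u_i\le C-w_i$. As $w_i\ge1$ implies $u_i\ge0$, all weights are bounded by a constant $w_0\geq 1$, for every $I$.

On the half-line where $w=1+\varphi'\le w_0$, both $\varphi''=w^{2-\nu}$ and $\varphi'''/\varphi''=(2-\nu)w^{1-\nu}$ are bounded. We can therefore modify $\varphi$ beyond this half-line so that **A1** holds. By (18), no $\lambda(I)$ changes.

Finally, (18) gives $|\lambda_r|\le C(1+\sum_{i\in I}f_{ir})$, and this count is binomial with mean at most $K$. A new observation activates at most $K$ features. So $h(Z;I)$ has a bounded fourth moment, and **A3** holds. Apply Theorem 2.2. ∎

**Proof of Proposition 2.1.** Let $Y_r$ be one plus the count of category $r$, and let $y$ be the harmonic mean of $Y_1,\dots,Y_{2n}$. After rescaling,

$$2n\gamma_n^*=\max_{\lambda\perp\mathbf 1}\Big\{-\sum_rY_r(2\lambda_r+\lambda_r^2)\Big\}=3n-2ny,$$

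with the maximum attained at $\lambda_r=y/Y_r-1$. This formula for $\lambda$ holds for every subsample, with $1\le y\le3/2$, which also verifies **A3**.

The counts are asymptotically Poisson with mean $1/2$, and $\operatorname{Var}\sum_rY_r^{-1}=O(n)$ by Efron–Stein. Hence $1/y\to2q$ in probability, where $q=1-e^{-1/2}$.

The matrix $S_n^2+\mathrm{Id}$ is the compression of $\operatorname{diag}(Y_r)$ to $\mathbf 1^\perp$. By interlacing [3],
$$\|\mu/(\mu+1)\|_1=\sum_r(1-Y_r^{-1})+O(1)=n(2-4q)+o_{\mathbb P}(n).$$

The numerator of (1), divided by $n$, therefore tends to $1-1/q+4q>0.03$. At most $n$ eigenvalues are nonzero, so the denominator is of exact order $\sqrt n$. ∎
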